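# The Limit of Norm Reduction by Depth in Linear State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Stacking layers lets a linear state-space model (SSM) represent a kernel with smaller weights. Bao, Yu, Jiang and Li proved this by construction. We ask how far the reduction can go, and answer for each individual kernel. Let $M$ be the geometric mean of the modulus of its frequency response, and let $Z_1=\sum(1-|a|)$, summed over the zeros $a$ of its transfer function in the unit disk. First, we prove that at every depth and width the product of the Frobenius norms of the weights is at least $Me^{-3Z_1}$. Second, diagonal models of width two approximate the kernel arbitrarily well with product at most $Me^{-Z_1/3}$. Third, a zero near the unit circle has a cost quadratic in its distance from the circle, and we find the asymptotically best constant in the lower bound. The same estimates govern the entrywise constraint of Bao et al. Finally, we compute the limiting cost exactly for the nuclear and spectral norms, and determine the order of the logarithmic cost of a delay at every depth.

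## 1 Introduction

State-space models process long sequences by stacking linear recurrences. Without activations the stack is still a convolution, so depth can be studied by asking what a given convolution kernel costs in different architectures.

Bao et al. [1] study this question under a bound on the weights. They show that a one-layer diagonal SSM with $l(m-1)+1$ states and weights at most $c_1$ can be rewritten with depth $l$, width $m$ and weights at most $2c_1^{2/(l+1)}$. They deduce a sufficient depth for any weight bound $c_2>2$. All their norm estimates are upper bounds, and these depend on the target only through $c_1$ and its number of states.

The exponent $1/(l+1)$ comes from distributing a scalar among $l+1$ matrices. The product of the norms is unaffected by this redistribution, and it measures what depth achieves beyond it. Can enough layers drive the product to zero? If not, which property of the target stops them? A direct estimate does not decide this. With norm product one, it bounds the kernel at lag $t$ by $\binom{t+l-1}{t}$, which grows with $l$ for every $t\ge1$.

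We show that the obstruction lies in the zeros of the transfer function. Our contributions are these:

- In Theorem 4.1, we prove a positive lower bound on the norm product of every nonzero target, independent of depth and width. Theorem 4.2 gives the asymptotically sharp constant for zeros near the unit circle.
- In Theorem 4.3, we construct models that match the lower bound up to absolute constants in the exponents. Corollary 4.4 draws the consequences for the hypothesis spaces of [1].
- In Theorem 4.5, we find the exact limiting cost for the nuclear and spectral norms.
- In Theorem 5.1, we determine how the cost of the impulse target used in [1] depends on depth.

## 2 Related works

**Expressivity of deep state-space models.** The closest work is [1], whose model we use. Later papers study the effect of depth on the memory of linear RNNs [2], on state tracking [3] and on function composition [4]. Ran-Milo et al. [5] bound from below the parameter magnitudes of one-layer real SSMs. Our lower bounds allow complex parameters and arbitrarily many layers.

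**Representation costs.** The cost induced by weight decay has been studied for fully connected and convolutional linear networks [6, 7, 8]; see [9] for a recent account. Jacot [10] studies its expansion at large depth. We know of no earlier characterization for stacked linear recurrences.

**Zeros of analytic functions.** A one-layer transfer function is a Cauchy transform. Hansmann and Katriel [11] bound the zeros of such functions by treating them as eigenvalues of a perturbed contraction. We borrow this idea, but need a perturbation whose size does not grow with depth. The bound of the geometric mean of a Cauchy transform by its norm was conjectured in [12] and proved in [13]. Theorem 4.5 uses a matrix version of it. Our quantity $Z_2$ comes from Pritsker's areal Mahler measure [14].

## 3 Problem Formulation

### 3.1 Deep Linear State-Space Models

A model $\Theta$ of depth $l$ and width $m$ maps a scalar input $x$ to a scalar output $y$ by

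$$h_0(t)=x(t),\qquad h_i(t)=A_ih_i(t-1)+B_ih_{i-1}(t)\quad(1\le i\le l),\qquad y(t)=C^Th_l(t).$$

All matrices are complex and the initial states are zero. Write $B_{l+1}=C^T$. Then $y=\rho_\Theta*x$, and the transfer function is

$$f_\Theta(z)=\sum_{t\ge0}\rho_\Theta(t)z^t=B_{l+1}D_l(z)B_l\cdots D_1(z)B_1,\qquad D_i(z)=(I-zA_i)^{-1}.\tag{1}$$

We call $\Theta$ *contractive* if every $A_i$ has operator norm $\|A_i\|\le1$. We call it *stable diagonal* if every $A_i$ is diagonal with $\|A_i\|<1$.

### 3.2 Norm Constraints and Representation Cost

As in [1], $\mathcal H^m_{c,l}$ is the set of kernels of stable diagonal models of depth $l$ and width $m$ in which all entries of all $B_i$ have modulus at most $c$. The larger space $\mathcal G^m_{c,l}$ allows stable normal $A_i$. Define

$$N(\Theta)=\prod_{i=1}^{l+1}\|B_i\|_F.$$

The entrywise constraint gives

$$N(\Theta)\le m^lc^{l+1}.\tag{2}$$

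The same product controls weight decay: the minimum of $\sum_i\|B_i\|_F^2$ over scalar rescalings that preserve the kernel is $(l+1)N(\Theta)^{2/(l+1)}$.

A *target* is a nonzero, exponentially decaying kernel $\rho$. This includes all nonzero kernels in the spaces above and all nonzero kernels of finite support. Its cost at depth $l$ is

$$N_l(\rho)=\lim_{\varepsilon\downarrow0}\ \inf\{N(\Theta):\ \Theta\text{ stable diagonal of depth }l,\ \|\rho_\Theta-\rho\|_{\ell^1}\le\varepsilon\}.$$

The width is unrestricted. We define $N_\infty(\rho)$ in the same way, with the depth also unrestricted inside the infimum.

### 3.3 Zeros of the Target

Let $f(z)=\sum_t\rho(t)z^t$. It has finitely many zeros $a$ in the open unit disk $\mathbb D$. Sums over $a$ run over these zeros with multiplicity. If there are none, we call $\rho$ *minimum phase*. Put

$$M_r(f)=\exp\frac1{2\pi}\int_0^{2\pi}\log|f(re^{i\theta})|\,d\theta,\qquad \varphi(s)=\log\frac1s-\frac{1-s^2}2,$$

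$$M=M_1(f),\qquad Z_1=\sum_a(1-|a|),\qquad Z_2=\sum_a\varphi(|a|).$$

The number $M$ is the Mahler measure of $f$. Jensen's formula gives

$$M_r(f)=M\prod_a\max(r,|a|)\qquad(0<r\le1).\tag{3}$$

The function $\varphi$ is nonnegative on $(0,\infty)$, and $\varphi(s)\sim(1-s)^2$ as $s\to1$. From $\frac{1-u}{1+u}\le e^{-2u}\le\min(1,1-2u+2u^2)$ we get

$$\frac{u^2}{1+u}\le\varphi(e^{-u})\le\frac{2u^2}{1+u}\qquad(u\ge0).\tag{4}$$

## 4 Main Results

For a target $\rho$, define

$$\underline N(\rho)=\max\big\{Me^{-3Z_1},\ |\rho(0)|e^{Z_2/4}\big\},\qquad \overline N(\rho)=\min\big\{Me^{-Z_1/3},\ |\rho(0)|e^{10Z_2}\big\}.$$

If $\rho(0)=0$, omit the second entry in each.

### 4.1 A Lower Bound Independent of Depth and Width

**Theorem 4.1.** *Let $\rho$ be a target. Let $\Theta_n$ be contractive models of arbitrary depths and widths with $\sup_t|\rho_{\Theta_n}(t)-\rho(t)|\to0$, and put $N=\liminf_n N(\Theta_n)$. Then*

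$$N\ge\underline N(\rho)>0.$$

The proof is in Appendices A.1–A.3. A constant sequence covers exact representation. The state matrices need not be normal or diagonalizable.

The difficulty is that a loss of any fixed factor per layer would make the bound useless at large depth. We therefore separate one direction in each layer. The scalar filter along that direction has no zeros, so its geometric mean is known exactly. Whatever leaves these directions costs Frobenius norm, and this cost pays for the errors.

For zeros near the circle, the method gives the best constant.

**Theorem 4.2.** *In the setting of Theorem 4.1, suppose that $\rho(0)\ne0$ and $0<\delta\le\frac12$. Then*

$$\sum_{|a|>1-\delta}(1-|a|)^2\le(2+8\delta)\log\frac{N}{|\rho(0)|}.$$

*For no $\delta$ can the factor be replaced by a number smaller than $2$, even for stable diagonal models of width two.*

The proof is in Appendix A.3.

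### 4.2 A Matching Construction

**Theorem 4.3.** *For every target $\rho$ and $\varepsilon>0$ there is an $l_0$ with the following property. If $l\ge l_0$, $m$ is even and $m^lc^{l+1}\ge\overline N(\rho)$, then $\mathcal H^m_{c,l}$ contains a kernel within $\ell^1$ distance $\varepsilon$ of $\rho$.*

The proof is in Appendix A.4. It uses two layers for each zero and one-pole layers for the rest of the kernel.

By (2), Theorems 4.1 and 4.3 give

$$\boxed{\ \frac{Z_1}3\le\log\frac{M}{N_\infty(\rho)}\le3Z_1,\qquad \frac{Z_2}4\le\log\frac{N_\infty(\rho)}{|\rho(0)|}\le10Z_2\ }\tag{5}$$

where the second estimate assumes $\rho(0)\neq0$. Thus the limiting cost lies between $|\rho(0)|$ and $M$, and its logarithmic distance from each is determined up to an absolute factor. It equals either endpoint exactly when the target is minimum phase.

### 4.3 Minimal Norm and Minimal Depth

Call a target *reachable at $(m,c)$* if its $\ell^1$ distance from $\mathcal H^m_{c,l}$ tends to zero as $l\to\infty$.

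**Corollary 4.4.**

1. *If a target $\rho$ lies in $\mathcal G^m_{c,l}$, then $c\ge(\underline N(\rho)/m^l)^{1/(l+1)}$. If also $mc>1$, then*
$$l\ge\frac{\log(\underline N(\rho)/c)}{\log(mc)}.$$
2. *Let $m$ be even. For $c>1/m$ every target is reachable, and for $c<1/m$ none is. At $c=1/m$, the condition $\overline N(\rho)\le1/m$ is sufficient and $\underline N(\rho)\le1/m$ is necessary.*

Both parts follow from (2) and Theorems 4.1 and 4.3, since $m^lc^{l+1}=c(mc)^l$.

Part 1 supplies a lower bound, for each target, to set against Theorems 4.2 and 4.3 and Corollary 4.4 of [1]. Part 2 shows that their weight threshold $2$ can be lowered to $1/m$, and no further, if extra layers and an arbitrarily small error are allowed.

### 4.4 Beyond the Frobenius Norm

Define $N_\infty^{\rm nuc}$ and $N_\infty^{\rm op}$ by replacing the Frobenius norm with the nuclear norm and the spectral norm, respectively.

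**Theorem 4.5.** *For every target, $N_\infty^{\rm nuc}(\rho)=M$ and $N_\infty^{\rm op}(\rho)=|\rho(0)|$.*

The proof is in Appendix A.5. Since $M=|\rho(0)|\prod_a|a|^{-1}$ when $\rho(0)\ne0$, the three norms charge differently for a zero at small distance $d$ from the circle.

| Norm | Contribution to the logarithmic cost |
|---|---|
| Nuclear | order $d$ |
| Frobenius | order $d^2$ |
| Spectral | $0$ |

In particular, Theorem 4.1 fails for the spectral norm. The nuclear formula also gives $\overline N(\rho)\le M\le Kc_1^2$ for $\rho\in\mathcal H^K_{c_1,1}$, which relates our bounds to the shallow norm used in [1].

## 5 Examples

**Echoes.** Let $f(z)=1-\beta z^T$ with $\beta>1$. One layer requires $N_1\ge\beta$, because its kernel is bounded by its norm product. There are $T$ zeros, each of modulus $\beta^{-1/T}$. So (4) and (5) give

$$\frac14\cdot\frac{\log^2\beta}{T+\log\beta}\le\log N_\infty\le20\cdot\frac{\log^2\beta}{T+\log\beta}.$$

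Deep models of bounded norm product can therefore produce an echo of amplitude $e^{O(\sqrt T)}$ at lag $T$, and no depth or width allows more.

**Impulses.** The experiments of [1] use the impulse $\delta_T$, with $f(z)=z^T$.

**Theorem 5.1.** *For all $l\ge2$ and $T\ge1$,*

$$\frac l6\log\Big(1+\frac Tl\Big)\le\log\frac1{N_l(\delta_T)}\le5l\log\Big(1+\frac Tl\Big).$$

The proof is in Appendix A.6. The logarithmic saving grows until $l$ is of order $T$. Further layers improve it by at most a constant factor.

## 6 Conclusion

Depth reduces the norm product of a linear SSM only to a positive limit. That limit is governed by the geometric mean of the frequency response and by the zeros of the transfer function in the disk. Width two already attains it up to the constants in (5).

The results have three limitations.

- We do not determine $N_\infty$ exactly for targets with zeros in the disk. The constants in (5) are not optimized.
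- Theorem 4.3 is an approximation result and does not preserve the state budget of [1]. Its depth depends on the target and the accuracy. The lower bounds hold with or without a state budget.
- We treat linear models with scalar input and output.

## Appendix A. Proofs of the Theorems

### A.1 Reduction to Exact Representation

It suffices to prove the lower bounds for the kernel of a single model with $\|A_i\|<1$ and $f_\Theta\not\equiv0$.

Indeed, choose $R<1$ such that $f$ has no zero on $|z|=R$. The function $f_{\Theta_n}(Rz)$ comes from replacing each $A_i$ by $RA_i$, which leaves the weights unchanged. These functions converge to $f(Rz)$ uniformly near the closed disk. Their Mahler measures and values at zero therefore converge. By Hurwitz's theorem, so do their zeros in $\mathbb D$. The inequalities thus pass to $f(Rz)$. Now let $R\uparrow1$ and use (3).

### A.2 The Bound in Terms of $Z_1$

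**Lemma A.1.** *Every contractive model satisfies $M_{1/13}(f_\Theta)\le N(\Theta)$.*

Concavity of the logarithm gives, for $0\le s\le1$,

$$\log\max(\tfrac1{13},s)\ge-\tfrac{13}{12}(\log13)(1-s)\ge-3(1-s).$$

So the lemma and (3) give $N\ge Me^{-3Z_1}$. The use of adjacent pairs in the proof resembles the avalanche principle [15].

*Proof.* Normalize $\|B_i\|_F=1$ for all $i$.

**Step 1: choosing directions.** For $1\le i\le l$, the matrices $P_i=B_iB_i^*$ and $Q_i=B_{i+1}^*B_{i+1}$ are positive semidefinite with trace one. Put

$$\epsilon_i=1-\|B_{i+1}B_i\|_F^2=1-\operatorname{tr}P_iQ_i\ge0.$$

Let $u_i$ be a unit top eigenvector of $R_i=(P_i+Q_i)/2$, and let $\Pi_i=I-u_iu_i^*$. Since $u_i^*R_iu_i\ge\operatorname{tr}R_i^2\ge\operatorname{tr}P_iQ_i$,

$$\|\Pi_iB_i\|_F^2+\|B_{i+1}\Pi_i\|_F^2\le2\epsilon_i.$$

Set $u_0=u_{l+1}=1$ and $\Pi_0=\Pi_{l+1}=0$. Define

$$\Delta_i=B_i-(u_i^*B_iu_{i-1})u_iu_{i-1}^*=\Pi_iB_i+u_iu_i^*B_i\Pi_{i-1},\qquad e_i=\|\Delta_i\|_F\le1.$$

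The last two summands are orthogonal, so

$$\sum_{i=1}^{l+1}e_i^2\le2\sum_{i=1}^l\epsilon_i.\tag{6}$$

**Step 2: factoring each layer.** Let $|z|\le1/13$ and suppress the index $i$. Then $\|D-I\|\le1/12$, and $g=u^*Du$ satisfies $|g-1|\le1/12$. Put

$$U=I+\frac{uu^*D\Pi}{g},\qquad V=\frac Dg-\frac{Duu^*D\Pi}{g^2}.$$

Direct multiplication gives $D=gVU$, $Uu=u$ and $u^*V=u^*$. Both $U$ and $V$ are analytic and equal $I$ at $z=0$. We have $\|U-I\|\le1/11$. Also

$$V-I=\frac{\Pi(D-gI)}g-\frac{\Pi Du\,u^*D\Pi}{g^2},\qquad\text{so}\qquad\|V-I\|\le\frac2{11}+\frac1{121}.$$

Let $\widetilde B_i=U_iB_iV_{i-1}$, where $U_{l+1}=V_0=1$. By (1),

$$f_\Theta=\Big(\prod_{i=1}^lg_i\Big)\widetilde B_{l+1}\cdots\widetilde B_1.$$

The matrix $u_iu_{i-1}^*$ is unchanged by multiplication by $U_i$ on the left and $V_{i-1}$ on the right. Therefore

$$\|\widetilde B_i-B_i\|_F=\|U_i\Delta_iV_{i-1}-\Delta_i\|_F\le\eta e_i,\qquad\eta=(12/11)^3-1.$$

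**Step 3: averaging adjacent pairs.** Set $\widetilde B_0=\widetilde B_{l+2}=1$ and $e_0=e_{l+2}=\epsilon_0=\epsilon_{l+1}=0$. For $0\le i\le l+1$, let $W_i=\widetilde B_{i+1}\widetilde B_i$. Then $\|W_i(0)\|_F^2=1-\epsilon_i$, and

$$\|W_i(z)-W_i(0)\|_F\le\eta(e_i+e_{i+1})+\eta^2e_ie_{i+1}\le\kappa(e_i+e_{i+1}),$$

where $\kappa=\eta+\eta^2/2=\frac12((12/11)^6-1)<0.35$.

Write $\mathbb E$ for the mean on $|z|=1/13$. Analyticity gives $\mathbb EW_i=W_i(0)$, and hence

$$\mathbb E\|W_i\|_F^2\le1-\epsilon_i+2\kappa^2(e_i^2+e_{i+1}^2).$$

The scalar $|\widetilde B_{l+1}\cdots\widetilde B_1|$ is at most the product of $\|W_i\|_F$ over even $i$. It is also at most the product over odd $i$. Moreover $\mathbb E\log|g_i|=0$, since $g_i(0)=1$ and $g_i$ has no zeros on $|z|\le 1/13$. Using $\log x\le x-1$ and (6),

$$4\,\mathbb E\log|f_\Theta|\le\sum_i\mathbb E\log\|W_i\|_F^2\le-\sum_i\epsilon_i+4\kappa^2\sum_ie_i^2\le(8\kappa^2-1)\sum_i\epsilon_i\le0.\qquad\square$$

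### A.3 The Bound in Terms of $Z_2$, and Theorem 4.2

We use three standard facts about square matrices. Write $s_j(Y)$ for the singular values and $\operatorname{Re}Y=(Y+Y^*)/2$.

- **Generalized Schur form** [16]. For any $Y$ and $T$ there are unitaries $P,Q$ such that $PYQ$ and $PTQ$ are both upper triangular.
- **Weyl's inequality** [17]. If $Y$ is invertible with eigenvalues $y_j$, and $x\mapsto\Phi(e^x)$ is convex, then $\sum\Phi(|y_j|)\le\sum\Phi(s_j(Y))$.
- **The Fan–Hoffman inequality** [17]. With both lists in decreasing order, $s_j(Y)\ge\lambda_j(\operatorname{Re}Y)$.

Assume $\rho(0)\ne0$ and put $L=\log(N(\Theta)/|\rho(0)|)$.

**Step 1: normalization.** Let $u_0=1$. This time, let $u_i$ be the unit vector in the direction of $B_i\cdots B_1$, and let $\Pi_i=I-u_iu_i^*$. Put

$$\tau_i=\frac{\|B_iu_{i-1}\|}{\|B_i\|_F},\qquad d_i=1-\tau_i^2.$$

Then $\prod\tau_i=e^{-L}$, so

$$\sum_i(d_i+d_i^2/2)\le-\sum_i\log(1-d_i)=2L.\tag{7}$$

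Rescale each $B_i$ by a positive number so that $\|B_i\|_F=\tau_i$. This changes neither $L$ nor the zeros. Now $B_iu_{i-1}=\tau_i^2u_i$, and

$$B_i-u_iu_{i-1}^*=-d_iu_iu_{i-1}^*+B_i\Pi_{i-1},\qquad\|B_i\Pi_{i-1}\|_F^2=d_i(1-d_i).\tag{8}$$

**Step 2: a matrix pencil.** For $x=(x_0,\dots,x_l)\in\mathbb C\oplus(\mathbb C^m)^l$, set $x_{l+1}=0$. Define square matrices by

$$(Jx)_i=x_i-2B_ix_{i-1},\qquad(J_0x)_i=x_i-2u_iu_{i-1}^*x_{i-1},\qquad(\mathcal Ax)_i=A_ix_i$$

for $1\le i\le l+1$, where $A_{l+1}=0$. Eliminating $x_1,\dots,x_l$ gives

$$\det(J-z\mathcal A)=\pm2^{l+1}f_\Theta(z)\prod_i\det(I-zA_i).$$

This determinant therefore has the same zeros in $\mathbb D$ as $f_\Theta$, with multiplicity.

Split each $x_i$ into its *main* coordinate $\xi_i=u_i^*x_i$ and its *side* part $\Pi_ix_i$. On the side parts, $J_0$ is the identity. On the main coordinates, it is $\xi\mapsto(\xi_i-2\xi_{i-1})_{i=1}^{l+1}$. The inverse of this map sends the $i$-th basis vector to the vector with entries $-2^{j-i}$ for $j<i$ and zero otherwise. Its columns have squared norm at most $1/3$, and its operator norm is at most $\sum_{k\ge1}2^{-k}=1$.

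Thus $T=J_0^{-1}\mathcal A$ is a contraction. Put $Y=J_0^{-1}J$ and $s_j=s_j(Y)$. The determinant formula gives $|\det Y|=\prod\tau_i^2=e^{-2L}$.

In a generalized Schur form, let $y_j$ and $t_j$ be the diagonal entries for $Y$ and $T$. Each zero $a$ equals $y_j/t_j$ for a separate index $j$, and $|a|\ge|y_j|$ because $|t_j|\le1$. Weyl's inequality now gives

$$\sum_a\Phi(|a|)\le\sum_j\Phi(s_j)\tag{9}$$

whenever $\Phi$ is nonnegative, nonincreasing and convex in $\log s$.

**Step 3: the size of the perturbation.** By (8), in main and side coordinates,

$$X=Y-I=\begin{pmatrix}X_{11}&X_{12}\\0&X_{22}\end{pmatrix}.$$

The diagonal entries of $X_{11}$ are the numbers $-d_i$. The block $X_{22}$ sends side part $i-1$ to side part $i$ through $-2\Pi_iB_i\Pi_{i-1}$. The column estimate in Step 2 gives

$$\|X_{11}\|_F^2\le\frac43\sum d_i^2,\qquad\|X_{12}\|_F^2\le\frac43\sum\|u_i^*B_i\Pi_{i-1}\|^2,\qquad\|X_{22}\|_F^2=4\sum\|\Pi_iB_i\Pi_{i-1}\|_F^2.\tag{10}$$

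In particular, $\operatorname{tr}X=-\sum d_i$ and $\|X\|_F^2\le4\sum d_i$. By (7),

$$\sum_j\varphi(s_j)=-\log|\det Y|+\operatorname{Re}\operatorname{tr}X+\tfrac12\|X\|_F^2\le2L+\sum d_i\le4L.\tag{11}$$

Apply (9) with $\Phi(s)=\varphi(\min(s,1))\le\varphi(s)$. This gives $Z_2\le4L$ and completes the proof of Theorem 4.1. $\square$

**Step 4: the inequality in Theorem 4.2.** Write $K=\operatorname{Re}X_{22}=K_+-K_-$, with $K_\pm$ its positive and negative parts. We have $\|K\|_F^2=\frac12\|X_{22}\|_F^2$. Multiplying side part $i$ by $(-1)^i$ conjugates $K$ to $-K$. Hence $\|K_-\|_F^2=\frac14\|X_{22}\|_F^2$.

The Frobenius norm of the negative part of a Hermitian matrix is its distance from the positive semidefinite cone. Combining this with the Fan–Hoffman inequality, (7), (8) and (10),

$$\begin{aligned}\sum_j(1-s_j)_+^2&\le\|\operatorname{Re}X-(0\oplus K_+)\|_F^2\\&\le\|X_{11}\|_F^2+\tfrac12\|X_{12}\|_F^2+\tfrac14\|X_{22}\|_F^2\le\sum_i(d_i+d_i^2/3)\le2L.\end{aligned}\tag{12}$$

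Now take

$$\Phi(s)=\begin{cases}(1-s)_+^2,&s\ge1-\delta,\\ \delta^2+2\delta(1-\delta)\log\dfrac{1-\delta}s,&s\le1-\delta.\end{cases}$$

The derivative of $(1-s)^2$ with respect to $\log(1/s)$ is $2s(1-s)$. Since $\delta\le1/2$, the function $\Phi$ is admissible in (9). Comparing these derivatives, and using $\log\delta<-1/2$, also gives

$$\Phi(s)\le(1-s)_+^2+2\delta\log^+(\delta/s)\le(1-s)_+^2+2\delta\varphi(s).$$

The claimed inequality follows from (9), (11) and (12).

**Step 5: optimality.** For $0<s,\epsilon<1$, take $A_i=\operatorname{diag}(-s,s)$, $B_1=C=(1,\epsilon)^T$ and $B_i=\operatorname{diag}(1,\epsilon)$ for $2\le i\le l$. Then

$$f(z)=(1+sz)^{-l}+\epsilon^{l+1}(1-sz)^{-l},\qquad N=(1+\epsilon^2)^{(l+1)/2}.$$

As $s\uparrow1$, the zeros tend to $z=(1-w)/(1+w)$, where $w^l=-\epsilon^{l+1}$. For these points, $1-|z|=2\operatorname{Re}w+O(\epsilon^2)$. Letting next $l\to\infty$,

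$$\frac1l\sum_a(1-|a|)^2\to\frac1{2\pi}\int_{-\pi/2}^{\pi/2}4\epsilon^2\cos^2\theta\,d\theta+O(\epsilon^3)=\epsilon^2+O(\epsilon^3),\qquad\frac Ll\to\frac12\log(1+\epsilon^2).$$

For small $\epsilon$, all the zeros have modulus greater than $1-\delta$. The ratio of the two limits tends to $2$ as $\epsilon\to0$. $\square$

### A.4 Proof of Theorem 4.3

Let $E(\Theta)=m^l\prod_i\|B_i\|_{\max}$, where $\|\cdot\|_{\max}$ is the largest modulus of an entry. Two models of equal width can be *cascaded*: the input vector of the second and the output row of the first merge into one rank-one matrix. Depths add, while transfer functions multiply, and so do $E$ and $N$.

A *block* is a diagonal model of depth two and width two, with unimodular diagonal entries and $E=1$.

**Lemma A.2.** *For each $a\in\mathbb D$ there is a block with transfer function $(z-a)h(z)$, where $h$ is analytic and nonvanishing in $\mathbb D$, such that*

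$$|h(0)|\ge e^{(1-|a|)/3}.$$

*If $a\neq0$, there is also a block of this form with $|ah(0)|\ge e^{-10\varphi(|a|)}$.*

*Proof.* Multiplying both state matrices by a unimodular number rotates the zero, so only $b=|a|$ matters. Index the states of the two layers by $j,k\in\{\pm1\}$. Take $A_1=\operatorname{diag}(e^{ij\theta})$ and $B_1=C=(1,1)^T$. All entries of $B_2$ will have modulus $1/4$, so $E=1$. With $Q(z)=1-2z\cos\theta+z^2$,

$$\frac1{1-ze^{ij\theta}}=\frac{1-z\cos\theta+ijz\sin\theta}{Q(z)}.$$

*First block.* Take $A_2=\operatorname{diag}(k)$ and $(B_2)_{kj}=\frac14e^{i\theta(j+jk/2)}$, where $\theta\in(0,\pi/2]$ and $\cos\theta=2b/(1+b)$. Summing the four terms gives the transfer function

$$\frac{\cos\frac\theta2\,(\cos\theta-z)-z\sin\frac\theta2\sin\theta}{Q(z)(1-z^2)}=\frac{\cos\frac\theta2\,(2-\cos\theta)(b-z)}{Q(z)(1-z^2)}.$$

Thus $|h(0)|^2=2(1+3b)/(1+b)^3$. The function $\log|h(0)|-(1-b)/3$ is positive at $b=0$ and zero at $b=1$. Its derivative is

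$$\frac{3b^2-5b+1}{3(1+b)(1+3b)},$$

which changes sign once on $[0,1]$, from positive to negative. This proves the first claim.

Write $b=e^{-u}$. If $u\ge1/4$, the same block proves the second claim, because $|ah(0)|\ge e^{-u}$ and $u\le5\varphi(b)$ by (4).

*Second block, for $0<u<1/4$.* Take $A_2=A_1$ and $(B_2)_{kj}=\frac14e^{i\gamma jk}$. Here $\theta,\gamma$ are acute, $\tan^2\theta=y$ and $\tan\gamma=2y$, with $0<y\le1/2$. The transfer function is

$$\frac{\cos\gamma\,(1-z\cos\theta)^2-iz^2\sin\gamma\sin^2\theta}{Q(z)^2}=\frac{\cos\gamma\,(1-w_+z)(1-w_-z)}{Q(z)^2},$$

where $w_\pm=\cos\theta\,(1\pm(1+i)y)$. In this range $|w_-|<1$. Also $e^y\le1+y+0.6y^2$, so

$$|w_+|^2=1+y+\frac{y^2}{1+y}\ge e^y.$$

By continuity, choose $y$ with $|w_+|=e^u$. Then $y\le2u$, and the only zero in $\mathbb D$ has modulus $b$. By (4),

$$|ah(0)|=\cos\gamma=(1+4y^2)^{-1/2}\ge e^{-8u^2}\ge e^{-10\varphi(b)}.\qquad\square$$

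*Proof of Theorem 4.3.* Cascade one block for each zero of $f$, using the claim of Lemma A.2 that corresponds to the smaller entry in $\overline N$. Call the resulting transfer function $G$, with $G=1$ if there are no zeros. Then $H=f/G$ is analytic and nonvanishing in $\mathbb D$. By Jensen's formula, $f(z)/\prod_a(z-a)$ has modulus $M$ at zero. Hence $|H(0)|\le\overline N(\rho)$.

Choose $s<1$ so that $\sum_t(1-s^t)|\rho(t)|<\varepsilon/2$. The Taylor polynomials $q_n$ of $H(0)/H(sz)$ converge uniformly on $|z|\le s^{-1/2}$ to a nonvanishing function. For large $n$, therefore, $q_n(z)=\prod_j(1-\alpha_jz)$ with all $|\alpha_j|<1$. Moreover,

$$H(0)\,G(sz)/q_n(z)\longrightarrow f(sz)$$

uniformly on that disk. By Cauchy's estimates, the coefficients converge in $\ell^1$. Fix $n$ for which this error is below $\varepsilon/2$.

The factor $G(sz)$ is stable diagonal with $E=1$. So is each factor $(1-\alpha z)^{-1}$, using $A=\alpha I$, $B_1=(1,1)^T$ and $C=B_1/2$. Their cascade, multiplied by $H(0)$, has width two and $E\le\overline N(\rho)$. Layers with $\alpha=0$ extend it to any larger depth.

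For even $m$, replace each state by $m/2$ copies and divide the entries of $B_2,\dots,B_{l+1}$ by $m/2$. The kernel and $E$ are unchanged. Finally, rescale the $B_i$ to have equal maximum entries. Their common value is $(E/m^l)^{1/(l+1)}\le c$. $\square$

### A.5 Proof of Theorem 4.5

**Nuclear norm.** Let $G(z)=S(I-zA)^{-1}R\not\equiv0$, where $A$ is stable diagonal with entries $\alpha_j$. Then $G=\sum_jT_j/(1-\alpha_jz)$, and Cauchy–Schwarz gives $\sum\|T_j\|_F\le\|S\|_F\|R\|_F$.

Let $O$ be the outer function with $|O|=\|G\|_F$ on the unit circle. Then $|O(0)|$ is the geometric mean of $\|G\|_F$. By subharmonicity of $\log\|G\|_F$, the analytic function $V=G/O$ satisfies $\|V\|_F\le1$ in $\mathbb D$. On the circle, $\operatorname{tr}(V^*G)=O$ almost everywhere. Integrating and applying Cauchy's formula,

$$|O(0)|=\Big|\sum_j\operatorname{tr}\big(V(\bar\alpha_j)^*T_j\big)\Big|\le\|S\|_F\|R\|_F.$$

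Use singular value decompositions to write $B_i=R_iS_i$ with $\|R_i\|_F\|S_i\|_F=\|B_i\|_{\rm nuc}$ and $S_1=R_{l+1}=1$. Then $|f_\Theta|\le\prod_i\|S_{i+1}D_iR_i\|_F$. The preceding estimate gives $M_1(f_\Theta)\le\prod_i\|B_i\|_{\rm nuc}$. As in A.1, it follows that $N_\infty^{\rm nuc}\ge M$.

For the reverse inequality, take one layer with $A=\operatorname{diag}(e^{i\theta},e^{-i\theta})$, $B_1=(1,1)^T$ and $C=\frac12(e^{i\theta},e^{-i\theta})^T$. It has norm product one and transfer function $(\cos\theta-z)/Q(z)$. Use its rotations, with $\cos\theta=|a|$, in place of the blocks in A.4. Nuclear norm products multiply under cascading, and now $|H(0)|=M$.

**Spectral norm.** The lower bound follows from $\rho_\Theta(0)=B_{l+1}\cdots B_1$.

The spectral cost is submultiplicative under convolution, by cascading. It is also subadditive. To add two models, pad them to equal depth, scale the inner matrices to norm one, arrange $\|B_1\|=\|C\|$ in each, and take their direct sum. Hence

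$$\frac2{kl}\sum_{\omega^k=1}\bar\omega\,(1-\omega z/2)^{-l}$$

has a realization with spectral norm product at most $2/l$. As $k\to\infty$, its coefficients converge in $\ell^1$ to $\delta_1$. Letting $l\to\infty$ gives $N_\infty^{\rm op}(\delta_1)=0$, and so $N_\infty^{\rm op}(\delta_t)=0$ for all $t\ge1$. Subadditivity and truncation of $\rho$ give $N_\infty^{\rm op}(\rho)\le|\rho(0)|$. $\square$

### A.6 Proof of Theorem 5.1

Write $\Lambda=l\log(1+T/l)$.

**Lower bound on the cost.** If $l>T$, Theorem 4.1 gives $\log(1/N_l)\le3T\le5\Lambda$, since $\Lambda\ge T\log2$.

Suppose $l\le T$. By Parseval's identity, the mean of $\|D_iB_i\|_F^2$ on $|z|=r$ is at most $\|B_i\|_F^2/(1-r^2)$. With (1) and Jensen's inequality, this gives $M_r(f_\Theta)\le N(\Theta)(1-r^2)^{-l/2}$. Pass to the limit $f_\Theta\to z^T$ and take $r^2=T/(T+l)$. Then

$$\log(1/N_l)\le\tfrac T2\log(1+l/T)+\tfrac12\Lambda\le\tfrac l2+\tfrac12\Lambda\le2\Lambda.$$

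**Upper bound on the cost.** Let $S$ be the cyclic shift on $\mathbb C^n$, with basis $e_0,\dots,e_{n-1}$ and $n>T$. For $s<1$, take

$$A_1=sS,\qquad A_2=sS^{\mathsf T},\qquad B_1=C=e_0,\qquad B_2=\frac1{T+1}\sum_{j=0}^Te_{T-j}e_j^{\mathsf T}.$$

The transfer function is $(sz)^T/(1-(sz)^n)^2$, and $N=(T+1)^{-1/2}$. Unitary changes of basis diagonalize the state matrices without changing $N$. Letting $n\to\infty$ and then $s\uparrow1$ gives $N_2(\delta_T)\le(T+1)^{-1/2}$.

Split $T$ into $k=\min(\lfloor l/2\rfloor,T)$ delays, each at least $\lfloor T/k\rfloor$. Cascading them, and padding to depth $l$, gives

$$\log(1/N_l)\ge\tfrac k2\log(1+\lfloor T/k\rfloor).$$

If $k=T$, the right side is $\frac T2\log2\ge\Lambda/6$, because $\Lambda\le T$. Otherwise $k\ge l/3$ and $\lfloor T/k\rfloor\ge T/(2k)\ge T/l$, so it is again at least $\Lambda/6$. $\square$
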